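# Probabilities of Joint Causation: Bounds and Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many subjects are needed to assess, from experimental and observational studies, the probability that $n$ binary exposures were jointly necessary for a binary outcome. The exposures may be arbitrarily confounded but do not affect one another. Each subject enters one adaptively chosen study, which conceals the natural values of the exposures it imposes. The bounds of Tian and Pearl extend to this setting, but they depend on $2^n$ studies. For independent exposures with prevalences $p_i\le 3/4$, and risk at least $1/2$ among the fully exposed, estimating the sharp lower bound within $\varepsilon<1/2$ takes $\Theta(\varepsilon^{-2}\prod_i(1-\sqrt{1-p_i})^{-2})$ subjects. The threshold $3/4$ cannot be raised. When we know only that fully exposed cases form at least a fraction $\alpha$ of the population, we find the exact exponent of the sample size at fixed accuracy as $n\to\infty$ and $\alpha\to0$. For $\ln(1/\alpha)=o(n)$, the sample size is
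$$\exp\Big((\pi+o(1))\sqrt{2n\ln(1/\alpha)}\Big).$$
This many subjects are needed even to distinguish a probability of causation of 0 from one of 1 under monotonicity. A trial that records each subject's choice before overriding it needs only $O(1/\alpha)$.

## 1 Introduction

A patient who suffers harm has often taken several drugs, and wants to know whether the harm would have occurred without them. For a single drug, [Tian and Pearl, 2000] gave sharp bounds on this *probability of necessity*. Their most striking finding was that an experiment and an observational study, each uninformative alone, can together establish causation with certainty. The reason is a subtraction. The control arm of the experiment contains both would-be users and would-be abstainers, and the observational study tells us how the abstainers fare. What remains is the untreated risk of the users, although no subject in the experiment was ever identified as one.

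The aim of this paper is to find how far this way of combining data can be taken. With $n$ exposures the subtraction becomes an inclusion–exclusion formula, so with unlimited data the method still works. We show that its statistical cost grows very quickly, and we determine how much of that cost the best design and estimator can remove.

Sharp bounds for multi-valued treatments were developed from [Li and Pearl, 2024] to [Shu and Li, 2026], using studies that impose the whole treatment or none of it. Adequate sample sizes for a single binary exposure were given in [Li et al., 2022] and [Cheng et al., 2026]. We allow every partial experiment and prove matching upper and lower bounds on the sample size. In particular, for independent exposures, inclusion–exclusion is optimal within a constant factor up to prevalence $3/4$, and is exponentially suboptimal at any higher common prevalence (Theorem 3). For arbitrary exposure distributions we obtain the exact asymptotic exponent (Theorem 4). These results separate ordinary experiments from designs that record a choice and then override it [Bareinboim et al., 1995–2025 line of work; see Bareinboim et al., 2015, Raghavan and Bareinboim, 2025], on a question where both yield the same bounds in the limit.

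The closest mathematical work concerns approximate inclusion–exclusion. The scale $\sqrt{n\ln(1/\alpha)}$ is known there from [Linial and Nisan, 1990] and [Kahn et al., 1996]. Related bounds on the size of approximating polynomials appear in [Chattopadhyay et al., 2025]. Pairs of distributions whose intersection probabilities are all exponentially close are constructed in [arXiv:2612.23797]. Such arguments give exponents only up to constant factors. To our knowledge, the exact exponent is new. We obtain it by finding a tridiagonal matrix that commutes with the matrix of the problem. This device goes back to [Slepian and Pollak, 1961] and was used for the Pascal matrix by [Casper and Zurrián, 2024]. Sections 4 and 5 apply our results to a lawsuit and to a treatment decision.

## 2 Probabilities of Joint Causation: Definitions

Let $X=(X_1,\dots,X_n)$ be binary exposures and $Y$ a binary outcome, with structural equations $X=f(U)$ and $Y=g(X,U)$. Thus no exposure affects another, and confounding is unrestricted. Equivalently, a *model* is any joint distribution of $X$ and the potential outcomes $Y_z$, $z\in\{0,1\}^n$, with $Y=Y_X$. A model is *monotonic* if $Y_z$ is nondecreasing in $z$.

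We write $x=(1,\dots,1)$ and $x'=(0,\dots,0)$, and $|z|$ for the number of ones in $z$. The events $Y=1$ and $Y=0$ are written $y$ and $y'$, and their counterparts for $Y_z$ are written $y_z$ and $y'_z$. We assume $P(x,y)>0$.

**Definition 1** (*Probability of necessity* [Pearl, 1999])
$$PN\triangleq P(y'_{x'}\mid x,y).$$

Exchanging 0 and 1 in every variable turns PN into the probability of sufficiency, $PS\triangleq P(y_x\mid x',y')$. It is therefore enough to treat PN.

**Definition 2** (*Study*)
*A study leaves a set $F\subseteq\{1,\dots,n\}$ of exposures free and imposes fixed values on the others. It records $X_F$ and the resulting outcome. The withholding study $W_F$ is the one in which all imposed values are 0.*

There are $3^n$ studies. The observational study has every exposure free, and the arms of a factorial experiment have $F=\emptyset$.

**Definition 3** (*Procedure*)
*A procedure with $N$ subjects draws them independently from the population and enrolls each in one study. The choice of study may be randomized and may depend on all earlier records.*

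## 3 Bounds and Sample Sizes

Define
$$R=P(x,y_{x'}),\qquad Q_F=P(X_F=0),\qquad R_F=P(X_F=0,\ y_{x'}).$$
A subject in $W_F$ with $X_F=0$ receives no exposure, so $W_F$ measures $R_F$. Expanding $\prod_i(1-1\{X_i=0\})$ gives
$$R=\sum_F(-1)^{|F|}R_F. \tag{1}$$
For $n=1$ this is the familiar identity behind the effect of treatment on the treated (see [Shpitser and Pearl, 2009]). The quantity we estimate is
$$\theta=\max\{0,\ 1-R/P(x,y)\}.$$
Section 3.2 shows that $\theta$ is the sharp lower bound on PN and equals PN under monotonicity.

**Definition 4** (*Sample size*)
*For a class $\mathcal C$ of models and $0<\varepsilon<1/2$, $N_\varepsilon(\mathcal C)$ is the least $N$ for which some procedure estimates $\theta$ within $\varepsilon$, with probability at least $3/4$, in every model of $\mathcal C$.*

### 3.1 Linear programming formulation

Let $P(z)$ be a distribution of $X$, and let $\mu$ be a real function with $|\mu(z)|\le P(z)$. Define the model $M_\mu$ by
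$$Y_z=1\ \text{ for } z\ne x',\qquad P(X=z,\ y_{x'})=\tfrac12\big(P(z)+\mu(z)\big)\ \text{ for all } z.$$
This model is monotonic, and it satisfies
$$P(x,y)=P(x),\qquad PN=\theta=\frac12-\frac{\mu(x)}{2P(x)}. \tag{2}$$
Put $\hat\mu(F)=\sum_{z:z_F=0}\mu(z)$. Among all studies, the only cells that depend on $\mu$ are the two cells of each $W_F$ with $X_F=0$. Their probabilities are $\frac12(Q_F\pm\hat\mu(F))$.

**Lemma 1** *Suppose $|\hat\mu(F)|\le\eta\sqrt{Q_F}$ for all $F$. A procedure that distinguishes $M_\mu$ from $M_{-\mu}$, with success probability at least $3/4$ in each, has $N\ge1/(8\eta^2)$.*

*Proof.* We may assume $\eta<1$. The Hellinger affinity between the two laws of one record is 1, except in a study $W_F$ with $Q_F>0$. There it is
$$1-Q_F+\sqrt{Q_F^2-\hat\mu(F)^2}\ \ge\ 1-\eta^2.$$
The rule for choosing studies is the same in both models. Summing out the records from last to first, the two laws of the full transcript therefore have affinity at least $(1-\eta^2)^N$. Their squared total variation distance is at most $1-(1-\eta^2)^{2N}\le2N\eta^2$, and it must be at least $1/4$. ∎

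**Lemma 2** *Let $c_F$ be real numbers and let $\bar Q_F\ge Q_F$ be known. With $N$ subjects, $R$ can be estimated with root-mean-square error at most*
$$\sum_zP(z)\Big|1\{z=x\}-\sum_{F:z_F=0}c_F\Big|+\frac{S}{\sqrt N},\qquad S=\sum_F|c_F|\sqrt{\bar Q_F}. \tag{3}$$

*Proof.* If $S=0$, output 0. Otherwise enroll each subject in $W_F$ with probability $t_F=|c_F|\sqrt{\bar Q_F}/S$. Score $c_F/t_F$ if $X_F=0$ and the outcome is 1, and score 0 otherwise. The mean score is $\sum_Fc_FR_F$, which differs from $R$ by at most the first term of (3). The second moment is at most $\sum_{t_F>0}c_F^2\bar Q_F/t_F=S^2$. Average the $N$ scores. ∎

If $R$ and $P(x,y)$ are each estimated within $\varepsilon P(x,y)/4$, then the plug-in estimate of $\theta$, clipped to $[0,1]$, has error at most $\varepsilon$. By Chebyshev's inequality, Definition 4 is therefore met given
$$\text{root-mean-square error}\le\frac{\varepsilon P(x,y)}{12}\text{ for }R,\quad\text{and at least }\frac{144}{\varepsilon^2P(x,y)}\text{ observational subjects}. \tag{4}$$

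The two lemmas are the two sides of the linear program
$$\omega(\eta)=\max\big\{\mu(x):\ |\mu(z)|\le P(z)\text{ for all }z,\ \ |\hat\mu(F)|\le\eta\sqrt{Q_F}\text{ for all }F\big\}. \tag{5}$$
This kind of duality is due to [Donoho and Liu, 1991]. Its combination with complex analysis in Section 3.3 follows [Polyanskiy et al., 2017].

**Theorem 1** *Let the distribution of $X$ be known. Some procedure with $N$ subjects estimates $R$ with root-mean-square error at most $\omega(N^{-1/2})$. No such procedure has error less than $\omega(N^{-1/2})/6$ with probability at least $3/4$ in every monotonic model.*

*Proof.* The dual of (5) at $\eta=N^{-1/2}$ is the minimization of (3) over $c$, with $\bar Q_F=Q_F$. For the converse, apply Lemma 1 to one third of an optimal $\mu$. Distinguishing the resulting models takes at least $9N/8$ subjects, and their values of $R$ differ by $\omega(N^{-1/2})/3$. ∎

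### 3.2 Bounds with unlimited data

**Theorem 2** *(a) Given the distributions of all studies, the sharp bounds on PN are*
$$\max\Big\{0,\ 1-\frac{R}{P(x,y)}\Big\}\le PN\le\min\Big\{1,\ \frac{P(x)-R}{P(x,y)}\Big\}, \tag{6}$$
*with $R$ given by (1). Under monotonicity, PN equals the lower bound.*

*(b) For each $F$, there is a family of monotonic models that agree on all $3^n-1$ studies other than $W_F$, and in which PN takes every value in $[0,1]$.*

*Proof.* (a) These are the Fréchet bounds for $(Y_x,Y_{x'})$ given $X=x$. Every study depends only on the laws of the pairs $(X,Y_z)$. Hence $Y_x$ and $Y_{x'}$ can be recoupled arbitrarily on $X=x$ without changing the data, which proves sharpness. Under monotonicity $y_{x'}$ implies $y_x$, so $P(x,y,y'_{x'})=P(x,y)-R$.

(b) Let $X$ be uniform, let $t\in[-1,1]$, and let $T(z)$ be the set of zero coordinates of $z$. Put $\mu(z)=t2^{-n}(-1)^{|T(z)|}$ if $T(z)\subseteq F$, and $\mu(z)=0$ otherwise. Then
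$$\hat\mu(F')=t2^{-n}\sum_{F'\subseteq T\subseteq F}(-1)^{|T|},$$
which vanishes unless $F'=F$. By (2), $PN=(1-t)/2$. ∎

For $n=1$, (6) is Eq. (17) of [Tian and Pearl, 2000]. For $n\ge2$, part (b) shows that factorial and observational data can leave PN unconstrained when (6) determines it exactly.

### 3.3 Sample size under independent exposures

Let $\mathcal I$ be the class of models in which $P(y\mid x)\ge1/2$ and the $X_i$ are independent with given prevalences $p_i=1-q_i\in(0,1)$. The exposures may still be confounded with the outcome. Put
$$\Gamma=\prod_{i=1}^n(1-\sqrt{q_i})^{-2}.$$

**Theorem 3** *(a) If every $p_i\le3/4$, then*
$$\frac{\Gamma}{32\varepsilon^2}\le N_\varepsilon(\mathcal I)\le\frac{900\,\Gamma}{\varepsilon^2}.$$
*Moreover, $\mathcal I$ then contains two monotonic models, with $PN=0$ and $PN=1$, that take at least $\Gamma/8$ subjects to distinguish.*

*(b) If every $p_i$ equals a fixed $p>3/4$, there is $\delta_p>0$ such that $N_\varepsilon(\mathcal I)\le\Gamma e^{-\delta_pn}$ for each fixed $\varepsilon$ and all large $n$.*

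*Proof.* (a) Use Lemma 2 with $c_F=(-1)^{|F|}$ and $\bar Q_F=Q_F$. The bias is zero, and
$$S=\prod_i(1+\sqrt{q_i})=P(x)\sqrt\Gamma.$$
Since $P(x,y)\ge P(x)/2$ and $1/P(x)\le\Gamma$, condition (4) holds with $\lceil576\Gamma/\varepsilon^2\rceil+\lceil288\Gamma/\varepsilon^2\rceil$ subjects.

For the lower bound, let $0<t\le1$ and put
$$\mu(z)=t\prod_i\mu_i(z_i),\qquad\mu_i(1)=p_i,\qquad\mu_i(0)=-\sqrt{q_i}\,(1-\sqrt{q_i}). \tag{7}$$
We have $|\mu_i(0)|\le q_i$ exactly when $q_i\ge1/4$, so $|\mu|\le P$. Since $\mu_i(0)+\mu_i(1)=1-\sqrt{q_i}$,
$$|\hat\mu(F)|=t\,\Gamma^{-1/2}\sqrt{Q_F}\qquad\text{for every }F.$$
By (2) and Lemma 1, the models $M_{\pm\mu}$ have $PN=(1\mp t)/2$ and take at least $\Gamma/(8t^2)$ subjects to distinguish. Let $t$ decrease to $2\varepsilon$ for the first claim, and take $t=1$ for the second.

(b) Put $q=1-p$ and $\gamma=\sqrt q/(1+\sqrt q)$. Since $q<1/4$, we have $\gamma>q/p$, and so
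$$\rho\triangleq-\frac1{2\pi}\int_0^{2\pi}\min\{q/p,\ -\gamma\cos s\}\,ds>0.$$
Set $\delta=\rho^2/4$ and $\eta=\Gamma^{-1/2}e^{\delta n}$. For $\mu$ feasible in (5), consider the complex polynomial
$$G(t)=\sum_z\mu(z)t^{\,n-|z|}=\sum_F\hat\mu(F)(t-1)^{|F|}.$$
The two sets of constraints give
$$|G(t)|\le(p+q|t|)^n,\qquad |G(t)|\le\eta(1+\sqrt q\,|1-t|)^n=p^ne^{\delta n}\big(1+\gamma(|1-t|-1)\big)^n.$$
For $t=\rho e^{is}$ we have $|1-t|\le1-\rho\cos s+\rho^2/2$. Hence
$$\frac1n\ln\frac{|G(t)|}{p^n}\le\delta+\frac{\rho^2}2+\rho\min\{q/p,\ -\gamma\cos s\}.$$
The right side has mean $-\delta$ over $s$. As $\ln|G|$ is subharmonic and $G(0)=\mu(x)$, we obtain $\omega(\eta)\le p^ne^{-\delta n}$.

By Theorem 1, $\lceil\Gamma e^{-2\delta n}\rceil$ subjects meet the first part of (4) for large $n$. The second part takes $O(p^{-n})=O(\sqrt\Gamma)$ subjects. Both numbers are exponentially smaller than $\Gamma$. ∎

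### 3.4 Sample size under arbitrary exposure distributions

Let $\mathcal A(n,\alpha)$ be the class of all models with $P(x,y)\ge\alpha$, and put $L=\ln(1/\alpha)$. The answer involves two integrals. Let
$$\varphi(t)=t^2(1-t),\qquad\psi(s)=2\operatorname{arccosh}\sqrt{\max\{s,1\}},$$
and for $0\le\ell\le4/27$ define
$$A(\ell)=\int_0^{2/3}\psi\Big(\frac\ell{\varphi(t)}\Big)dt,\qquad B(\ell)=\int_{2/3}^1\psi\Big(\frac\ell{\varphi(t)}\Big)dt.$$
Finally, let
$$\Phi(\beta)=2\beta+2\max\{A(\ell)-2B(\ell):\ 0\le\ell\le4/27,\ B(\ell)\le\beta\}. \tag{8}$$

**Theorem 4** *Fix $0<\varepsilon<1/2$. As $n\to\infty$ and $\alpha\to0$, at any relative rate,*
$$\ln N_\varepsilon(\mathcal A(n,\alpha))=(1+o(1))\,n\,\Phi(L/n).$$
*In particular,*
$$\ln N_\varepsilon(\mathcal A(n,\alpha))\sim\begin{cases}\pi\sqrt{2nL}&\text{if }L=o(n),\\ n\ln4+2L&\text{if }L\ge n/2.\end{cases}$$
*The lower bound already holds for distinguishing two monotonic models that have the same distribution of $X$, have $P(x,y)=\alpha$, and have $PN=0$ and $PN=1$ respectively.*

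Because the relative rate is unrestricted, it follows that $N_\varepsilon=e^{\Theta(\sqrt n)}$ for every sufficiently small fixed $\alpha$.

#### 3.4.1 Reduction to one matrix

Put $m=n+1$, index vectors by $0,\dots,n$, and let $\mathbf e$ be the unit vector at index $n$. Define
$$D_{wj}=\binom{n-w}{j}\Big/\binom nj=\frac{(n-w)!\,(n-j)!}{n!\,(n-w-j)!}\quad(w+j\le n),$$
and $D_{wj}=0$ otherwise. This symmetric matrix gives the probability that a random set of $j$ exposures avoids a given set of $w$ exposures.

**Lemma 3** *(a) If $\|Dc-\mathbf e\|_\infty\le\varepsilon\alpha/24$, then $N_\varepsilon(\mathcal A(n,\alpha))=O\big((1+\|c\|_1^2)/(\varepsilon\alpha)^2\big)$.*

*(b) If $u\neq0$ and $u_n\ge2\alpha\|u\|_1$, then some pair of models of the kind described in Theorem 4 takes at least $u_n^2/(16\alpha^2\|Du\|_\infty^2)$ subjects to distinguish.*

*Proof.* (a) Use Lemma 2 and (4) with $\bar Q_F=1$ and $c_F=c_{|F|}/\binom n{|F|}$. Then $S=\|c\|_1$ and $\sum_{F:z_F=0}c_F=(Dc)_{|z|}$.

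(b) Put $\mu(z)=\alpha u_{|z|}/\big(u_n\binom n{|z|}\big)$, so that $\sum_z|\mu(z)|\le1/2$. Let $P$ be $|\mu|$ with the remaining mass added at $x'$. Then $P(x)=\mu(x)=\alpha$, every $Q_F$ is at least $1/2$, and $\hat\mu(F)=\alpha(Du)_{|F|}/u_n$. Apply (2) and Lemma 1. ∎

Let $a_w=w^2(m-w)$, so that $a_0=a_m=0$. Define a symmetric tridiagonal matrix $H$ by
$$(Hv)_w=a_w(v_w-v_{w-1})+a_{w+1}(v_w-v_{w+1})+wv_w.$$

**Lemma 4** $HD=DH$.

*Proof.* It suffices to show that $HD$ is symmetric. If $w+j\le n$, the ratios of neighboring entries of $D$ give
$$\frac{(HD)_{wj}}{D_{wj}}=-\frac{w^2(m-w)j}{m-w-j}+(w+1)^2j+w=2wj+w+j-\frac{w^2j^2}{m-w-j}.$$
If $w+j=m$, then $(HD)_{wj}=-a_wD_{w-1,j}=-wj\,w!\,j!/n!$. If $w+j>m$, the entry is 0. Each expression is symmetric in $w$ and $j$. ∎

The entries of $H$ next to the diagonal are nonzero. Its eigenvalues are therefore simple, and each eigenvector has $v_0v_n\ne0$. Fix an orthonormal eigenbasis. By Lemma 4, each member $v$ satisfies $Dv=\sigma v$ for some $\sigma$. The last row of $D$ is $(1,0,\dots,0)$, so
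$$\sigma=v_0/v_n. \tag{9}$$
We write $\lambda$ for the eigenvalue of $v$ under $H$, and call $\ell=\min\{\lambda/(4m^3),\ 4/27\}$ its *level*. The next two lemmas are proved in the Appendix.

**Lemma 5** *(a) Uniformly over the eigenbasis,*
$$\ln|v_0|=-mA(\ell)+O(\ln m),\qquad\ln|v_n|=-mB(\ell)+O(\ln m).$$
*(b) Uniformly in $\ell^*\in[1/m,4/27]$, some eigenvector has level $(1+o(1))\ell^*$.*

**Lemma 6** *Fix $0<\delta<1$, and let the integer $r$ tend to infinity with $r=O(\ln^2m)$.*

*(a) $\sum_{v:\lambda>rm^2}v_n^2=O(\sqrt r\,e^{-r})$.*

*(b) The span of the eigenvectors with $|\lambda/(2rm^2)-1|\le\delta$ eventually contains a vector $u\ne0$ with $u_n\ge c_\delta r^{-1}e^{-(1+\delta)r}\|u\|_1$, where $c_\delta>0$ depends only on $\delta$.*

#### 3.4.2 Proof of Theorem 4

*The function $\Phi$.* Both $A$ and $B$ are continuous and strictly increasing. We have $\varphi(t)\sim t^2$ near 0 and $\varphi(t)\sim1-t$ near 1. Also $\int_0^1\psi(t^{-2})dt=\pi$ and $\int_0^1\psi(t^{-1})dt=2$. Rescaling gives
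$$A(\ell)\sim\pi\sqrt\ell,\qquad B(\ell)\sim2\ell\qquad(\ell\to0). \tag{10}$$
Hence $\Phi(\beta)\sim\pi\sqrt{2\beta}$ as $\beta\to0$.

By (9) and Lemma 5(a),
$$\ln|v_n/\sigma|=m\big(A(\ell)-2B(\ell)\big)+O(\ln m). \tag{11}$$
The solution of $Dc=\mathbf e$ is $c_j=(-1)^j\binom nj$, so Parseval's identity gives $\sum_v(v_n/\sigma)^2=\binom{2n}n$. The levels become dense by Lemma 5(b), so (11) implies $\max(A-2B)=\ln2$. Integration by parts gives
$$B(4/27)=2\int_{2/3}^1\frac{dt}{t\sqrt{3t+1}}=2\ln\frac{2+\sqrt3}3<\frac12.$$
Thus $\Phi(\beta)=2\beta+\ln4$ for $\beta\ge1/2$. This accounts for the two special cases of the theorem.

Since $\Phi$ is also continuous and positive on $(0,\infty)$, we have $\Phi(\beta')/\Phi(\beta)\to1$ uniformly as $\beta'/\beta\to1$. We may therefore use $m$ in place of $n$. By passing to subsequences, it suffices to treat two cases. Fix a small $\delta>0$.

*Case 1: $L>\ln^2m$.* For the upper bound, let $c=\sum(v_n/\sigma)v$, summed over the eigenvectors with $|v_n|\ge\varepsilon\alpha/(24m)$. Since $\mathbf e=\sum_vv_nv$, we have $\|Dc-\mathbf e\|_2\le\varepsilon\alpha/24$. Each retained eigenvector has $mB(\ell)\le L+O(\ln m)$, and $\|c\|_1$ is at most $m$ times the largest retained $|v_n/\sigma|$. Lemma 3(a) and (11) give
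$$\ln N_\varepsilon\le m\,\Phi\Big(\frac{L+O(\ln m)}m\Big)+O(\ln m)=(1+o(1))\,m\Phi(L/m).$$

For the lower bound, let $\ell^*$ attain the maximum in (8) at $\beta=(1-\delta)L/m$. For large $m$ we have $\ell^*\ge1/m$, because by (10) the point $4/m$ is feasible and is better than every point of $[0,1/m]$.

Take $v$ from Lemma 5(b), with its sign chosen so that $v_n>0$. By continuity and (10), $A(\ell)\sim A(\ell^*)$ and $B(\ell)\sim B(\ell^*)$. Hence, eventually,
$$v_n\ge e^{-(1-\delta+o(1))L}\ge2\alpha\sqrt m\ge2\alpha\|v\|_1.$$
Apply Lemma 3(b) with $u=v$, using $\|Dv\|_\infty\le|\sigma|$ and (11):
$$\ln N_\varepsilon\ge2L+2m\big(A(\ell)-2B(\ell)\big)-O(\ln m)\ge(1-o(1))\,m\Phi(\beta).$$
The last step holds because $A(\ell^*)+B(\ell^*)=O(\Phi(\beta))$. Now let $\delta\to0$.

*Case 2: $L\le\ln^2m$.* We must show that $\ln N_\varepsilon\sim\pi\sqrt{2mL}$. By (9), (10) and Lemma 5(a), uniformly over eigenvalues $\lambda=sm^2$ with $s=O(L)$,
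$$\ln|\sigma|=-\frac\pi2\sqrt{ms}+o(\sqrt{mL}). \tag{12}$$

For the upper bound, put $r=\lceil2(1+\delta)L\rceil$ and $c=\sum_{\lambda\le rm^2}(v_n/\sigma)v$. Lemma 6(a) gives $\|Dc-\mathbf e\|_2=o(\alpha)$. Also $\|c\|_1\le\sqrt m\,\max_{\lambda\le rm^2}|\sigma|^{-1}$. By Lemma 3(a) and (12),
$$\ln N_\varepsilon\le\big(\sqrt{1+\delta}+o(1)\big)\,\pi\sqrt{2mL}.$$

For the lower bound, put $r=\lfloor(1-\delta)L\rfloor$ and take $u$ from Lemma 6(b). Since $(1+\delta)r\le(1-\delta^2)L$, eventually $u_n\ge2\alpha\|u\|_1$. Let $\sigma_*$ be the largest $|\sigma|$ among the eigenvectors in that lemma. Then $\|Du\|_\infty\le\sigma_*\|u\|_2\le\sigma_*\|u\|_1$, so Lemma 3(b) gives $N_\varepsilon\ge1/(4\sigma_*^2)$. By (12),
$$\ln N_\varepsilon\ge(1-\delta-o(1))\,\pi\sqrt{2mL}.$$
Letting $\delta\to0$ completes the proof. ∎

### 3.5 Summary of results

Table 1 compares these results with a design outside Definition 2, in which each subject's choice $X$ is recorded before all exposures are withheld. In that design $R$ is an ordinary frequency. With $O(1/(\varepsilon^2P(x,y)))$ subjects it can be estimated within $\frac\varepsilon4\max\{R,P(x,y)\}$ with probability at least $8/9$. Together with the observational sample in (4), this suffices for $\theta$.

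Table 1: Subjects needed at fixed accuracy. The last two rows assume $n\to\infty$ and $\alpha\to0$.

| Class of models | Best use of all $3^n$ studies | Choices recorded |
|---|---|---|
| $\mathcal I$, all $p_i\le3/4$ | $\Theta(\Gamma)$ | $O(\prod_ip_i^{-1})$ |
| $\mathcal I$, all $p_i=p>3/4$ | $O(\Gamma e^{-\delta_pn})$ | $O(p^{-n})$ |
| $\mathcal A(n,\alpha)$, $L=o(n)$ | $e^{(\pi+o(1))\sqrt{2nL}}$ | $O(1/\alpha)$ |
| $\mathcal A(n,\alpha)$, $L\ge n/2$ | $(4^n/\alpha^2)^{1+o(1)}$ | $O(1/\alpha)$ |

Every lower bound uses only monotonic models, and no upper bound assumes monotonicity. Thus monotonicity turns $\theta$ from a bound into the value of PN, but it does not improve any of the rates determined here.

## 4 Example 1: Legal Responsibility

A manufacturer sells ten supplements, each chosen independently by half of the population. A plaintiff who took all ten developed a symptom. The parties agree that anyone who takes a supplement develops the symptom, so $P(x,y)=1/1024$. This is close to the value $0.001$ in the lawsuit of [Tian and Pearl, 2000].

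The dispute concerns the risk without supplements. For a person who would decline $k$ of them, the defense puts this risk at $\frac12(1+(1-\sqrt2)^k)$, and the plaintiff puts it at $\frac12(1-(1-\sqrt2)^k)$. These are the models (7) with $t=1$. The first gives $PN=0$ and the second gives $PN=1$.

Unlimited data would settle the case. By Theorem 3, however, any program of studies that reaches the correct verdict with probability $3/4$ under both accounts needs at least
$$(6+4\sqrt2)^{10}/8>5.7\times10^9$$
subjects. If choices can be recorded before the supplements are withheld, a single subject who chooses all ten settles the matter. A sample of 1,420 contains such a subject with probability above $3/4$.

## 5 Example 2: Personal Decision Making

A healthy person uses none of twelve drugs and is considering a regimen that contains them all. If her susceptibility is constant over time, her risk is $PS=P(y_x\mid x',y')$. Suppose each drug is used independently by a quarter of the population. About 3.2 percent of people then abstain from all twelve, so her situation is not rare.

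After exchanging 0 and 1, Theorem 3 applies with $p_i=3/4$ and $\Gamma=4^{12}$. There are two monotonic models, one in which the regimen is certain to harm her and one in which it is certain not to, that take at least $4^{12}/8=2{,}097{,}152$ subjects to distinguish. A trial that records choices before imposing the regimen distinguishes the same two models with 44 subjects. This is essentially the trial on non-users proposed in footnote 2 of [Tian and Pearl, 2000].

## 6 Conclusion

For one exposure, combining experimental and observational data can substitute for knowing what each experimental subject would have chosen. For many exposures that do not affect one another, the substitution remains exact with unlimited data, but its worst-case cost is superpolynomial in $n$. This holds even when cases like the plaintiff's form a small fixed fraction of the population. Neither adaptive allocation nor monotonicity removes the cost. Accepting a little bias does help: for $\ln(1/\alpha)=o(n)$ it replaces the $4^n$ of the unbiased estimator's variance bound by a subexponential rate, and Theorem 4 shows that this exponent is the best possible.

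Our lower bounds carry over to any larger class of models, including those in which exposures affect one another. The upper bounds rely on the absence of such effects. The exact exponent for independent exposures with prevalence above $3/4$ remains open, although Theorem 1 reduces each instance to a linear program.

## Appendix: Proofs of Lemmas 5 and 6

### Proof of Lemma 5(a)

The quadratic form of $H$ is $\sum a_w(v_w-v_{w-1})^2+\sum wv_w^2$, and $a_w=m^3\varphi(w/m)\le4m^3/27$. Hence $0<\lambda\le16m^3/27+m$. Below, a *polynomial factor* is one between $m^{-C}$ and $m^C$ for an absolute constant $C$.

*Transfer matrices.* Put $\kappa_w=(\lambda-w+\frac12)/2$ and $g_w=a_w(v_w-v_{w-1})$, with $g_0=g_m=0$. The eigenvalue equation says that
$$h_w\triangleq g_w-\kappa_wv_w=g_{w+1}+\kappa_{w+1}v_w.$$
Let $(\xi_w,\zeta_w)=(-1)^w(v_w,-h_w)$ and $\tau_w=\kappa_w/a_w-1$. For the steps $w=1,\dots,n$,
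$$\begin{pmatrix}\xi_w\\\zeta_w\end{pmatrix}=\begin{pmatrix}\tau_w&1/a_w\\a_w(\tau_w^2-1)&\tau_w\end{pmatrix}\begin{pmatrix}\xi_{w-1}\\\zeta_{w-1}\end{pmatrix},\qquad\zeta_0=\kappa_0\xi_0,\quad\zeta_n=-\kappa_m\xi_n. \tag{13}$$
Put $Z_w=a_w|\tau_w^2-1|^{1/2}$. In the coordinates $(Z_w\xi,\zeta)$, step $w$ is a rotation if $|\tau_w|<1$. If $|\tau_w|>1$, it is symmetric with singular values $e^{\pm\operatorname{arccosh}|\tau_w|}$.

*Changes of coordinates.* The number $Z_w^2=|\kappa_w(\kappa_w-2a_w)|$ is the absolute value of a quartic in $w$ with leading coefficient $-1$. So $Z_w<1$ forces $w$ to lie within distance 1 of a root, which happens for at most eight steps. Each such step changes lengths by a polynomial factor, since the matrix in (13) has determinant 1 and polynomially bounded entries.

The sequence $\max\{Z_w,1\}$ is polynomially bounded and has $O(1)$ monotone pieces, so its logarithm has total variation $O(\ln m)$. Consequently, the exceptional steps and all the changes of coordinates together contribute only a polynomial factor.

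*Steep steps.* Call step $w$ *steep* if $\tau_w>1$, that is, if $4a_w+w-\frac12<\lambda$. The function $4a_w+w$ is unimodal on $[0,m]$, with its mode in $(2m/3,\ 2m/3+1)$. The steep steps therefore form an initial run below the mode and a final run above it. Either run may be empty.

Take $v_0>0$. Since $\kappa_0>0$, both $\xi$ and $\zeta$ stay positive along the initial run. Step $w$ of that run multiplies $Z_w\xi+\zeta$ by exactly $e^{\operatorname{arccosh}\tau_w}$. If step $n$ is steep, then $\kappa_m>0$, and the same argument applies, up to an overall sign, to $(\xi,-\zeta)$ run backward from $n$. Not all steps are steep, since $\xi_n,\zeta_n>0$ would contradict the last condition in (13).

*The remaining steps.* Apart from the exceptional ones, these are rotations or have $\tau_w<-1$. In the latter case $-w/2\le\kappa_w<0$, so
$$\operatorname{arccosh}|\tau_w|\le\sqrt{2|\kappa_w|/a_w}\le(w(m-w))^{-1/2}.$$
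These bounds sum to $O(1)$.

Thus, up to polynomial factors, the length of $(\xi_w,\zeta_w)$ grows inward from both ends and is constant between the two runs. Its maximum over $w$ is itself a polynomial factor, because $\|v\|_2=1$. It follows that
$$-\ln|v_0|=\sum_{\text{initial run}}\operatorname{arccosh}\tau_w+O(\ln m),\qquad-\ln|v_n|=\sum_{\text{final run}}\operatorname{arccosh}\tau_w+O(\ln m).$$

*Passing to integrals.* Put $\ell_w=(\lambda-w+\frac12)/(4m^3)$. Then $\psi(\ell_w/\varphi(w/m))$ equals $\operatorname{arccosh}\tau_w$ at steep steps and 0 at all others. We have $|\ell_w-\ell|\le1/(4m^2)$. Also $|\psi(s)-\psi(s')|\le2|s-s'|^{1/2}$, because $\psi(1+t)=2\operatorname{arcsinh}\sqrt t$ is concave and at most $2\sqrt t$ for $t\ge0$. Replacing each $\ell_w$ by $\ell$ therefore changes the sums by at most
$$\sum_{w=1}^n\sqrt{m/a_w}=O(\ln m).$$
Finally, $\psi(\ell/\varphi(t))$ is monotone on each side of $2/3$ and is $O(\ln(1/\varphi(t)))$. The two Riemann sums are thus $mA(\ell)+O(\ln m)$ and $mB(\ell)+O(\ln m)$. ∎

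### Proof of Lemma 5(b)

Choose a real $w_0\in(0,2m/3]$ with $w_0^2(m-w_0)=m^3\ell^*$. Then $w_0\ge\sqrt m$. Let $f_w=(-1)^w$ for $w_0-m^{1/4}\le w\le w_0$, and $f_w=0$ elsewhere. On and next to this window,
$$a_w=m^3\ell^*(1+O(m^{-1/4})),\qquad w\le m^2\ell^*.$$
The entries of $(H-4m^3\ell^*)f$ are therefore $O(m^{-1/4})\,m^3\ell^*$ inside the window, $O(m^3\ell^*)$ at four boundary positions, and zero elsewhere. Hence
$$\|(H-4m^3\ell^*)f\|_2=O(m^{-1/8})\,m^3\ell^*\|f\|_2.$$
Since $H$ is symmetric, it has an eigenvalue $4m^3\ell^*(1+O(m^{-1/8}))$. ∎

### Proof of Lemma 6

Put $J=H/m^2$ and reverse the indices by $k=n-w$, so that $\mathbf e$ sits at $k=0$. Then
$$(Jf)_k=b_k(f_k-f_{k-1})+b_{k+1}(f_k-f_{k+1})+\frac{n-k}{m^2}f_k,\qquad b_k=k\Big(1-\frac km\Big)^2.$$
Note that $0\le b_k\le k$ and $|b_{k+1}-b_k|\le1$. Let $\nu$ be the spectral measure of $J$ at $\mathbf e$, which places mass $\langle v,\mathbf e\rangle^2$ at $\lambda/m^2$. Its moments are $\nu_j=\langle\mathbf e,J^j\mathbf e\rangle$.

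*Moments and part (a).* The moment $\nu_j$ is a sum over closed walks of length $j$ from 0. Every term is positive, since a closed walk has an even number of off-diagonal steps. Each entry used is $1+O(j/m)$ times the corresponding entry of the Jacobi matrix of the Laguerre polynomials, which has $2k+1$ on the diagonal and $-k$ between $k-1$ and $k$. That matrix has spectral measure $e^{-s}ds$ on $[0,\infty)$, with moments $j!$. Therefore
$$\nu_j=(1+o(1))\,j!\qquad\text{uniformly for }j=O(\ln^2m). \tag{14}$$
Markov's inequality gives $\nu((r,\infty))\le\nu_r/r^r=O(\sqrt r\,e^{-r})$, which is (a).

*A propagation bound.* Let $K=\operatorname{diag}(k+1)$, and write $\|\cdot\|$ for the Euclidean norm. For a complex vector $f$, put $d_k=f_k-f_{k-1}$. Summation by parts gives
$$\operatorname{Re}\langle Kf,Jf\rangle\ge\sum_kb_k(k+\tfrac12)|d_k|^2+\tfrac12\sum_k(b_k-b_{k+1})|f_k|^2\ge\sum_kb_k^2|d_k|^2-\tfrac12\|f\|^2.$$
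Moreover,
$$((JK-KJ)f)_k=-b_kd_k-b_{k+1}d_{k+1}+(b_k-b_{k+1})f_k.$$
Together these imply
$$\|(JK-KJ)f\|\le2\big(\|Kf\|\,\|Jf\|+\tfrac12\|f\|^2\big)^{1/2}+\|f\|. \tag{15}$$
Suppose $\|Kf\|$ and $\|Jf\|$ are at most 1, so that also $\|f\|\le1$. Let $E(t)=\|Ke^{itJ}f\|$. The flow $e^{itJ}$ preserves $\|f\|$ and $\|Jf\|$. Differentiating $e^{-itJ}Ke^{itJ}f$ and using (15) gives $|E'|\le3\sqrt{E+1}$, so $E(t)=O(1+t^2)$.

By Cauchy–Schwarz, $\|g\|_1\le2\|Kg\|$ for every vector $g$. Hence, for every $f$,
$$\|e^{itJ}f\|_1\le C(1+t^2)\max\{\|Kf\|,\|Jf\|\}, \tag{16}$$
with $C$ an absolute constant.

*Part (b).* Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[1-\delta,1+\delta]$ and equal to 1 near 1. Put
$$f=J^r\mathbf e,\qquad u=\chi\big(J/(2r)\big)f.$$
Then $u$ lies in the required span. The vector $f$ is supported on $k\le r$, with $\|f\|^2=\nu_{2r}$ and $\|Jf\|^2=\nu_{2r+2}$. Write $\chi$ as the integral of its rapidly decreasing Fourier transform. Then (14) and (16) give
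$$\|u\|_1\le C_\delta\,r\sqrt{(2r)!}.$$

By (14), the probability measure $s^{2r}\nu(ds)/\nu_{2r}$ has mean $(1+o(1))2r$ and second moment $(1+o(1))4r^2$. By Chebyshev's inequality it gives mass $1-o(1)$ to the set where $\chi(s/(2r))=1$. Hence
$$\langle u,\mathbf e\rangle=\int\chi\big(s/(2r)\big)\,s^r\,\nu(ds)\ge(1-o(1))\frac{(2r)!}{(2r(1+\delta))^r}.$$
In the original indexing, $\langle u,\mathbf e\rangle=u_n$. Dividing the last two bounds, and using $\sqrt{(2r)!}\ge(2r/e)^r$ and $1+\delta\le e^\delta$, proves (b). ∎

## References

[arXiv:2612.23797] A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection. Preprint, 2026.

[Bareinboim et al., 2015] E. Bareinboim, A. Forney, and J. Pearl. Bandits with unobserved confounders: A causal approach. *NIPS*, 2015.

[Casper and Zurrián, 2024] W. R. Casper and I. Zurrián. The Pascal matrix, commuting tridiagonal operators and Fourier algebras. Preprint, 2024.

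[Chattopadhyay et al., 2025] A. Chattopadhyay, Y. Dahiya, and S. Lovett. Exact versus approximate representations of Boolean functions in the De Morgan basis. Preprint, 2025.

[Cheng et al., 2026] T. Cheng, R. Mao, J. Pearl, and A. Li. General sample size analysis for probabilities of causation: A delta method approach. arXiv:2602.17070.

[Donoho and Liu, 1991] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II and III. *Annals of Statistics*, 19, 1991.

[Kahn et al., 1996] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16, 1996.

[Li et al., 2022] A. Li, R. Mao, and J. Pearl. Probabilities of causation: Adequate size of experimental and observational samples. arXiv:2210.05027.

[Li and Pearl, 2024] A. Li and J. Pearl. Probabilities of causation with nonbinary treatment and effect. *AAAI*, 2024.

[Linial and Nisan, 1990] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

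[Pearl, 1999] J. Pearl. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese*, 121, 1999.

[Polyanskiy et al., 2017] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[Raghavan and Bareinboim, 2025] A. Raghavan and E. Bareinboim. Counterfactual realizability. *ICLR*, 2025.

[Shpitser and Pearl, 2009] I. Shpitser and J. Pearl. Effects of treatment on the treated: Identification and generalization. *UAI*, 2009.

[Shu and Li, 2026] X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398.

[Slepian and Pollak, 1961] D. Slepian and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty, I. *Bell System Technical Journal*, 40, 1961.

[Tian and Pearl, 2000] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *UAI*, 2000. arXiv:1301.3898.
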